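# Scale stabilizing transformations for exponential families and generalized linear models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how nearly constant the dispersion of a single observation from a one-parameter natural exponential family can be made by a monotone transformation. We show that in every continuous family the variance can be kept between 1 and 2 over the whole parameter space, and that 2 is the best universal constant. For the minimal absolute moment of order $p>0$ the best constant is $\max(1,2^{p-1})$. In particular, the mean absolute deviation about the median can be made exactly constant. The existence results extend to families with atoms if ties are broken at random. For continuous regular families and a class of bounded concave losses, exact stabilization makes the centering function of an MT-estimator unique and strictly increasing. It also gives consistent S-estimators for generalized linear models with asymptotic breakdown point at least 1/2, provided that the covariates put no mass on hyperplanes through the origin.

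*Keywords:* Variance stabilization; M-estimators; Total positivity; Breakdown point

## 1. Introduction

Variance stabilizing transformations are a standard tool for responses whose dispersion depends on their mean. Valdora and Yohai (2014) used them to define MT-estimators for generalized linear models (GLMs). These estimators apply a bounded loss $\rho$ to the residuals $t(y)-m(\lambda)$, where $m(\lambda)$ minimizes $E_\lambda\rho(t(y)-u)$ over $u$. No scale is estimated, because $t(y)$ is supposed to have an almost constant variance. That paper supports the supposition by a Taylor expansion and three examples. Its theory assumes that the variance is bounded, and that $m$ is uniquely defined and strictly increasing. Valdora and Agostinelli (2023) keep these assumptions for penalized MT-estimators. It is natural to ask whether a suitable $t$ always exists, and how much is conceded by the word "almost".

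The classical theory of Curtiss (1943), Bartlett (1947) and Anscombe (1948) gives transformations that work when a sample size or a similar parameter is large. The refinements of DiCiccio et al. (2006) and Brown et al. (2010) are also asymptotic. In a GLM, however, each response is a single observation. Efron (1982) studied how close a given family is to a transformed normal family, and related this to variance stabilization. Tibshirani (1988) proposed an iterative algorithm for finding stabilizing transformations, and Foi (2009) optimized them numerically for particular families. Valdora and Yohai (2026) use instead a transformation that depends on the unknown parameter. We know of no earlier bound on the attainable ratio of variances that holds for one observation from an arbitrary exponential family.

In this paper we find the best such bound for monotone transformations of continuous one-parameter families: it is 2. We also show that the answer depends on how dispersion is measured. If the loss is a concave function of the absolute residual, its minimal expectation can be made exactly constant. For the loss of Valdora and Yohai (2014), the corresponding scale can be kept within a factor $\sqrt2$.

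The construction adapts the equilibrium measures and the maximum principle of potential theory (Björck, 1956; Landkof, 1972) to a potential that is minimized over the family. It uses the variation diminishing property of exponential families (Karlin, 1968) and the fixed point theorem of Glicksberg (1952).

Section 2 contains definitions and examples. In Sections 3 and 4 we give the existence theorem and the matching lower bound. In Section 5 we study exact stabilizers, and in Section 6 we apply them to GLMs. Section 7 contains the conclusions. The theorems are proved in Appendix A.

## 2. Stabilizing transformations

### 2.1. Definitions

Let $F_0$ be a non-degenerate distribution on $\mathbb R$. Let $\Lambda\ni0$ be an open interval on which $\kappa(\lambda)=\log\int e^{\lambda y}dF_0(y)$ is finite. We consider the family

$$dF_\lambda(y)=e^{\lambda y-\kappa(\lambda)}\,dF_0(y),\qquad\lambda\in\Lambda.\tag{1}$$

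It is *continuous* if $F_0$ has no atoms, and *regular* if $\kappa=\infty$ outside $\Lambda$.

To treat all families together we use the randomized probability integral transformation, as in Dunn and Smyth (1996), but at the fixed parameter value 0. Put $z=F_0(y-)+V\,F_0(\{y\})$, where $V$ is uniform on $(0,1)$ and independent of $y$. If $q$ is the quantile function of $F_0$, then $y=q(z)$ a.s., and under $F_\lambda$ the variable $z$ has density

$$f_\lambda(z)=e^{\lambda q(z)-\kappa(\lambda)},\qquad0<z<1.$$

A *transformation* is a non-decreasing function $t:(0,1)\to\mathbb R$, and we write $T=t(z)$. For a continuous family, the variables $T$ are just the non-decreasing functions of $y$. For a family with atoms, $T$ also uses $V$ to break ties. This cannot be avoided: for example, the variance of a square integrable function of a Poisson variable tends to 0 with its mean.

We make the following assumption on the loss $\rho$ and on a level $b$.

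**R1** $\rho(u)=\varphi(|u|^p)$, where $p\ge1$ and $\varphi$ is continuous, concave and non-decreasing on $[0,\infty)$ with $\varphi(0)=0$. Moreover, $0<b<\sup\rho\le\infty$.

Put

$$R(\lambda,u)=E_\lambda\rho(T-u),\qquad D(\lambda,s)=\inf_uE_\lambda\,\rho\Big(\frac{T-u}{s}\Big).$$

A solution $s$ of $D(\lambda,s)=b$ is an S-scale of $T$ in the sense of Rousseeuw and Yohai (1984). For $s\le s'$, concavity gives $(s/s')^pD(\lambda,s)\le D(\lambda,s')\le D(\lambda,s)$, so $D$ is continuous in $s$ when it is finite. We call $t$ an *exact stabilizer* if $D(\lambda,1)=b$ for all $\lambda$.

### 2.2. Some examples of loss functions

For $\rho(u)=u^2$, $D(\lambda,1)$ is the variance. For $\rho(u)=|u|$, it is the mean absolute deviation about the median. The losses $|u|^a$ with $0<a\le1$, and the bounded loss $1-e^{-|u|}$, satisfy R1 with $p=1$. The bisquare loss and the loss

$$\rho_k(u)=1-\big(1-u^2/k^2\big)_+^4\tag{2}$$

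of Valdora and Yohai (2014) satisfy R1 with $p=2$.

### 2.3. The classical transformation

If $v(\mu)$ is the variance as a function of the mean, the classical transformation is $\int^yv(\mu)^{-1/2}d\mu$. It admits no universal bound on the ratio of variances.

To see this, take the densities proportional to $y^{a-1}e^{\lambda y}$ on $(0,1)$, with $a>0$. As $\lambda\to-\infty$, $|\lambda|y$ converges in law to a gamma variable of shape $a$. As $\lambda\to\infty$, $\lambda(1-y)$ converges to an exponential variable. The moments of these variables and of their logarithms converge too. Hence $v(\mu)\sim\mu^2/a$ at 0 and $v(\mu)\sim(1-\mu)^2$ at 1.

The classical transformation is therefore a Lipschitz function of $\log(y/(1-y))$, with limiting slopes $\sqrt a$ and 1. Its variance tends to $a\sum_{j\ge0}(a+j)^{-2}>1/a$ at one end of $\Lambda$ and to $\pi^2/6$ at the other. The ratio of these limits tends to infinity as $a\to0$.

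## 3. Existence

The following theorem is our main result.

**Theorem 1.** *Consider any family (1), with ties broken as in Section 2.1 if it has atoms. Assume R1 and put $\gamma=2^{1-1/p}$. Then there is a transformation such that*

$$D(\lambda,\gamma)\le b\le D(\lambda,1)\qquad\text{for all }\lambda\in\Lambda.\tag{3}$$

*In particular:*

*(i) If $p=1$, there is an exact stabilizer.*

*(ii) For each $p\ge1$, there is a transformation with $1\le\min_uE_\lambda|T-u|^p\le2^{p-1}$ for all $\lambda$. For $p=2$ this reads*

$$1\le\operatorname{var}_\lambda(T)\le2.$$

*(iii) For the bisquare loss or the loss (2), and each $0<b<1$, there is a transformation that has an S-scale in $[1,\sqrt2]$ for every $\lambda$.*

**Remark 1.** The transformation in (ii) may have jumps and flat parts. However, any ratio of variances larger than 2 can be achieved by a continuous and strictly increasing $t$. Indeed, $f_\lambda$ is a monotone density, so $f_\lambda(z)\le1/\min(z,1-z)$ for all $\lambda$. Interpolate $t$ linearly on a sufficiently fine, locally finite grid in $(0,1)$, and add a small multiple of $z$. This changes $T$ by an arbitrarily small amount in mean square, uniformly in $\lambda$.

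## 4. Sharpness

Let $U_j$ be the uniform distribution on $B_j=[j,j+2^{-j}]$, and let

$$F_0\propto\sum_{j\ge1}e^{-j^3}U_j,\qquad\Lambda=\mathbb R.\tag{4}$$

This family is continuous and regular.

**Theorem 2.** *Consider the family generated by (4).*

*(i) Let $p>1$. If a transformation satisfies $1\le\min_uE_\lambda|T-u|^p\le K$ for all $\lambda$, then $K\ge2^{p-1}$.*

*(ii) Let $\rho$ be even and continuously differentiable, with $\rho(0)=0$, $\rho'>0$ on $(0,k)$ and $\rho=1$ on $[k,\infty)$. If $0<b<1/2$, there is no exact stabilizer.*

By Theorems 1 and 2, the smallest factor within which the minimal absolute moment of order $p>0$ can be stabilized in every continuous family is

$$\max(1,2^{p-1}).$$

Part (ii) applies to the bisquare loss and to (2).

## 5. Properties of exact stabilizers

We now use the following assumption, which implies R1 with $p=1$. The losses $|u|$ and $1-e^{-|u|}$ are examples.

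**R2** $\rho$ is even, $\rho(0)=0$ and $0<b<\sup\rho$. The restriction of $\rho$ to $[0,\infty)$ is concave, strictly increasing and continuously differentiable, with $\rho'(0+)<\infty$.

**Theorem 3.** *Assume R2, let the family (1) be continuous and regular, and let $t$ be any exact stabilizer. Then:*

*(i) $R(\lambda,\cdot)$ has a unique minimizer $m(\lambda)$, and $m$ is a continuous, strictly increasing map of $\Lambda$ onto $\mathbb R$.*

*(ii) $t$ is a continuous, strictly increasing map of $(0,1)$ onto $\mathbb R$.*

*(iii) $\operatorname{var}_\lambda(T)$ is bounded by a constant that depends only on $\rho$ and $b$. If $\rho(u)=|u|$ and $b=1$, then $1\le\operatorname{var}_\lambda(T)\le3$ for all $\lambda$.*

Parts (iii) and (i) give assumptions A1 and A2 of Valdora and Yohai (2014). In particular, the minimizer is unique although the loss need not be convex.

## 6. Consistency and asymptotic breakdown point

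Let $(y,\mathbf x)$ have distribution $H_0$, with $y|\mathbf x\sim F_{g(\boldsymbol\beta_0'\mathbf x)}$, where $g$ is a continuous, strictly increasing map of $\mathbb R$ onto $\Lambda$. Take $t$ and $m$ as in Theorem 3, with $\sup\rho=1$, and define

$$e(\boldsymbol\beta)=t(F_0(y))-m(g(\boldsymbol\beta'\mathbf x)),\qquad L_H(\boldsymbol\beta,s)=E_H\,\rho\big(e(\boldsymbol\beta)/s\big).$$

To allow arbitrary outliers, we put $t(0)=-\infty$, $t(1)=\infty$ and $\rho(\pm\infty)=1$.

The MT-functional minimizes $L_H(\boldsymbol\beta,1)$. Exact stabilization also allows an S-functional, which minimizes

$$\sigma(H,\boldsymbol\beta)=\inf\{s>0:L_H(\boldsymbol\beta,s)\le b\}.$$

This works because $\sigma(H_0,\boldsymbol\beta_0)=1$ for every distribution of $\mathbf x$, and 1 is the scale for which $m$ was computed.

The estimators are the values of these functionals at the empirical distribution of an i.i.d. sample from $H_0$. The asymptotic breakdown point is the supremum of the $\varepsilon$ for which the minimizers at $(1-\varepsilon)H_0+\varepsilon H^*$ exist and are bounded uniformly in $H^*$.

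**Theorem 4.** *Assume the conditions of Theorem 3, that $\sup\rho=1$, and that $P(\boldsymbol\alpha'\mathbf x=0)=0$ for all $\boldsymbol\alpha\ne\mathbf 0$. Then the MT- and S-estimators are Fisher consistent and strongly consistent. Their asymptotic breakdown points satisfy*

$$\varepsilon^*_{MT}\ge\frac{1-b}{2-b},\qquad\varepsilon^*_S\ge\min(b,1-b).$$

*In particular, $\varepsilon^*_S\ge1/2$ when $b=1/2$.*

The first bound is that of Valdora and Yohai (2014, Theorem 3), evaluated at an exact stabilizer. They observed that their bound does not depend on $\boldsymbol\beta_0$ in exponential regression, where the logarithm produces a location family. The same location structure underlies the high breakdown estimators of Bianco et al. (2005) for gamma responses. Theorem 4 requires no such structure.

## 7. Conclusions

In every continuous one-parameter natural exponential family, a monotone transformation can stabilize the variance within a factor 2, and in some families no smaller factor is possible. Scales defined by concave losses can be stabilized exactly.

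The existence proof uses a fixed point theorem and gives no formula for $t$. We have not studied uniqueness or numerical computation, and we do not claim that the factor $\sqrt2$ is sharp for the loss (2). The losses of Section 6 have a corner at the origin, so the asymptotic normality theorem of Valdora and Yohai (2014) does not cover them. We have not derived the limit distributions of these estimators.

## Appendix A

### A.1. A general equilibrium theorem

We obtain Theorem 1 from a more general result. In this subsection we assume only the following.

**R0** $\rho$ is even, continuous, non-decreasing on $[0,\infty)$ and of at most polynomial growth. Moreover, $\rho(0)=0$ and $0<b<\sup\rho$.

Assumption R1 implies R0. Fix $r>0$ with $\rho(r)>b$, and put $\delta=b/\rho(r)<1$. By Markov's inequality,

$$R(\lambda,u)\le b\quad\Longrightarrow\quad P_\lambda(|T-u|<r)\ge1-\delta.\tag{5}$$

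Let $z_\lambda$ be the median of $z$ under $F_\lambda$, so that $t(z_\lambda)$ is a median of $T$.

**Theorem 5.** *Assume R0. For any family (1) there is a transformation $t$, with all moments of $T$ finite, such that for every $\lambda\in\Lambda$:*

*(a) $R(\lambda,u)\le b$ for some $u\in\mathbb R$;*

*(b) $R(\lambda,u)\ge b$ for all $u$ in the closure $S$ of the range of $t$.*

We need three lemmas. We repeatedly use the monotone likelihood ratio property: $f_\eta/f_\lambda$ is non-decreasing when $\lambda\le\eta$. The first lemma is a known case of variation diminishing (Karlin, 1968), which we prove for completeness.

**Lemma 1.** *Let $h:(0,1)\to\mathbb R$ be bounded, and suppose that every set $\{h\le c\}$ is an interval. If $\lambda_1<\lambda<\lambda_2$, then $E_\lambda h\le\max(E_{\lambda_1}h,E_{\lambda_2}h)$.*

**Proof.** Call the maximum $c$. The interval $J=\{h\le c\}$ is non-empty. Put $y_1=\inf_Jq$ and $y_2=\sup_Jq$. If both are infinite, then $J=(0,1)$ and there is nothing to prove. Otherwise we choose $a_1,a_2\ge0$ so that the convex function

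$$\chi(y)=a_1e^{(\lambda_1-\lambda)y}+a_2e^{(\lambda_2-\lambda)y}$$

is at most 1 on $[y_1,y_2]$ and at least 1 outside $(y_1,y_2)$:

- If $y_1<y_2$ are finite, solve $\chi(y_1)=\chi(y_2)=1$. Both coefficients are positive, since otherwise $\chi$ would be strictly monotone or non-positive.
- If $y_1=y_2$, solve $\chi(y_1)=1$ and $\chi'(y_1)=0$.
- If one endpoint is infinite, use the single exponential that vanishes there and equals 1 at the other endpoint.

Then $(h-c)(1-\chi\circ q)\le0$, so $E_\lambda(h-c)\le E_\lambda[(h-c)\chi(y)]$. The right side is a non-negative combination of $E_{\lambda_1}(h-c)$ and $E_{\lambda_2}(h-c)$, and hence is at most 0. □

**Lemma 2.** *Suppose that for each $u\in(\inf t,\sup t)$ there is $\eta\in\Lambda$ with $R(\eta,u)\le b$. Then*

$$P_\lambda\big(|T-t(z_\lambda)|>2jr\big)\le\delta^j\qquad\text{for all }\lambda\in\Lambda\text{ and }j=0,1,\dots\tag{6}$$

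**Proof.** Fix $u$, and let $p_\lambda^-$, $p_\lambda^0$ and $p_\lambda^+$ be the probabilities of $\{T\le u-r\}$, $\{|T-u|<r\}$ and $\{T\ge u+r\}$. We claim that

$$(1-\delta)\min(p_\lambda^-,p_\lambda^+)\le\delta\,p_\lambda^0.\tag{7}$$

If $u\notin(\inf t,\sup t)$, the left side is 0. Otherwise take $\eta$ as in the statement. By (5), $p_\eta^0\ge1-\delta$ and $p_\eta^\pm\le\delta$. The monotone likelihood ratio gives $p_\lambda^+p_\eta^0\le p_\eta^+p_\lambda^0$ if $\lambda\le\eta$, and $p_\lambda^-p_\eta^0\le p_\eta^-p_\lambda^0$ if $\lambda\ge\eta$. This proves (7).

Now take $u=x+r$ with $x\ge t(z_\lambda)$. Then $p_\lambda^+\le1/2\le p_\lambda^-$, so (7) gives $p_\lambda^+\le\delta(p_\lambda^0+p_\lambda^+)$. Thus $P_\lambda(T>x+2r)\le\delta P_\lambda(T>x)$. By iteration, $P_\lambda(T>t(z_\lambda)+2jr)\le\delta^j/2$. The lower tail is treated in the same way. □

**Lemma 3.** *For every compact interval $I=[\lambda_-,\lambda_+]\subset\Lambda$, there is a bounded transformation that satisfies (6), and satisfies (a) and (b) of Theorem 5 for all $\lambda\in I$.*

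**Proof.** The function $\bar f=\sup_{\lambda\in I}f_\lambda$ is at most a constant times $f_{\lambda_-}+f_{\lambda_+}$, so it is integrable. Put $\ell_0=2r(1-\delta)^{-1}\int_0^1\bar f$.

Let $\mathcal P$ be the set of probability measures on $[0,1]$, with the weak topology, and let $Q_\pi$ be the quantile function of $\pi\in\mathcal P$. For $0\le\ell\le\ell_0$ and $0\le v\le1$ define

$$G(\pi,\ell,v)=\min_{\lambda\in I}\int_0^1\rho\big(\ell Q_\pi(z)-\ell v\big)f_\lambda(z)\,dz,\qquad G^*(\pi,\ell)=\max_vG(\pi,\ell,v).$$

Weak convergence implies a.e. convergence of quantile functions. By dominated convergence the integral is jointly continuous in $(\pi,\ell,v,\lambda)$, so $G$ and $G^*$ are continuous.

Assign to $(\pi,\ell)$ the set of pairs $(\pi',\ell')\in\mathcal P\times[0,\ell_0]$ that maximize

$$\int G(\pi,\ell,v)\,d\pi'(v)+\ell'\,\big(b-G^*(\pi,\ell)\big).$$

This expression is jointly continuous, and affine in $(\pi',\ell')$. The correspondence therefore has a closed graph and non-empty convex values. By Glicksberg (1952), every such correspondence from a non-empty compact convex subset of a locally convex Hausdorff space to itself has a fixed point. Let $(\pi,\ell)$ be one, and put $t=\ell Q_\pi$.

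We first show that $G^*(\pi,\ell)=b$. If $G^*>b$, then $\ell=0$ and so $G^*=0$, a contradiction. If $G^*<b$, then $\ell=\ell_0$. There are more than $\ell_0/(2r)$ points $u=0,2r,4r,\dots$ in $[0,\ell_0]$. The corresponding sets $\{|t-u|<r\}$ are disjoint, and by (5) the integral of $\bar f$ over each of them is at least $1-\delta$. This contradicts the choice of $\ell_0$.

At the fixed point, $\pi$ is supported on the closed set where $G(\pi,\ell,\cdot)$ is maximal. Since $Q_\pi$ takes its values in the support of $\pi$, we obtain

$$\min_{\lambda\in I}R(\lambda,u)\le b\quad\text{for all }u\in[0,\ell],\quad\text{with equality for }u\in S.\tag{8}$$

This gives (b) for $\lambda\in I$, and it gives (6) by Lemma 2.

To prove (a), fix $\lambda\in I$. Let $C_-$ be the set of $u\in[0,\ell]$ for which the minimum in (8) is attained in $[\lambda_-,\lambda]$. Define $C_+$ in the same way with $[\lambda,\lambda_+]$. These sets are closed and cover $[0,\ell]$. Since $\rho(t(z))$ is non-decreasing in $z$, the function $R(\cdot,0)$ is non-decreasing, so $0\in C_-$. Similarly $\ell\in C_+$. By connectedness there is $u\in C_-\cap C_+$.

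For this $u$, (8) gives $\lambda_1\le\lambda\le\lambda_2$ with $R(\lambda_1,u)\le b$ and $R(\lambda_2,u)\le b$. The sublevel sets of $z\mapsto\rho(t(z)-u)$ are intervals, so Lemma 1 yields $R(\lambda,u)\le b$. □

**Proof of Theorem 5.** Take compact intervals $I_n\uparrow\Lambda$, and let $t_n$ be given by Lemma 3. Write $T_n$ and $R_n$ for the corresponding variables and risks. After adding constants, we may assume that $t_n(1/2)=0$.

Under $F_0$ the variable $z$ is uniform. Hence (6) gives $|t_n(z)|\le2jr$ whenever $\delta^j<\min(z,1-z)$. By Helly's theorem, a subsequence converges at every point of $(0,1)$ to a transformation $t$.

Fix $\lambda$. The medians $t_n(z_\lambda)$ are bounded, so by (6) the $T_n$ have uniformly exponential tails under $F_\lambda$. Thus $T$ has all moments. By uniform integrability, $R(\lambda,\cdot)$ is continuous and

$$R_n(\lambda,u_n)\to R(\lambda,u)\qquad\text{whenever }u_n\to u.\tag{9}$$

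For large $n$ there is $u_n$ with $R_n(\lambda,u_n)\le b$. By (5) and tightness, the $u_n$ are bounded. Applying (9) along a subsequence proves (a).

For each $z$ and large $n$ we also have $R_n(\lambda,t_n(z))\ge b$. Then (9) gives $R(\lambda,t(z))\ge b$, and (b) follows by continuity. □

### A.2. Proof of Theorem 1

Take $t$ from Theorem 5. We will show that

$$E_\lambda\,\rho\big(\gamma(T-c)\big)\ge b\qquad\text{for all }\lambda\text{ and }c.\tag{10}$$

Together with Theorem 5(a), this says that the transformation $\gamma t$ satisfies (3).

Suppose that (10) fails for some $\lambda$. The left side is continuous in $c$, and by Fatou's lemma it tends to $\sup\rho>b$ as $|c|\to\infty$. It therefore has a minimizer $c$, where its value is less than $b$. Since $\gamma\ge1$, Theorem 5(b) shows that $c\notin S$. Let $c+a$ be a point of $S$ nearest to $c$, and put $X=T-c$. Then $|X|\ge|a|>0$.

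Let $W$ be the right derivative of $\varphi$ at $\gamma^p|X|^p$. It is a bounded non-negative random variable, and concavity gives

$$\rho(v)\le\rho(\gamma X)+W\big(|v|^p-\gamma^p|X|^p\big)\qquad\text{for all }v.\tag{11}$$

Take $v=\gamma(X-h)$ in (11). By the minimality of $c$, the function $h\mapsto E_\lambda[W|X-h|^p]$ is minimal at 0. It is differentiable there, also when $p=1$, because $|X|\ge|a|$. Therefore

$$E_\lambda\big[W|X|^{p-1}\operatorname{sign}(X)\big]=0.\tag{12}$$

Since $|X|\ge|a|$, we have $|X-a|=\operatorname{sign}(X)(X-a)\le2|X|$. Hence

$$|X-a|^p\le2^{p-1}|X|^{p-1}\operatorname{sign}(X)\,(X-a).$$

Multiplying by $W$ and using (12), we get $E_\lambda[W|X-a|^p]\le\gamma^pE_\lambda[W|X|^p]$. Now (11) with $v=X-a$ gives

$$R(\lambda,c+a)\le E_\lambda\,\rho(\gamma X)<b.$$

This contradicts Theorem 5(b), and so proves (10).

Part (i) is the case $\gamma=1$. Part (ii) is the case $\rho(u)=|u|^p$ and $b=1$. Part (iii) follows from (3) with $p=2$ and the continuity of $D$ in $s$. □

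### A.3. Proof of Theorem 2

The next lemma shows that the family (4) passes close to every mixture of $U_j$ and $U_{j+1}$.

**Lemma 4.** *Put $\lambda_j=3j^2$. There are numbers $\varepsilon_j\to0$ such that the following inequalities between measures hold for all large $j$.*

*(a) $F_{\lambda_j}\le(1+\varepsilon_j)U_j+\sum_{i\ne j}e^{-j(i-j)^2}U_i$.*

*(b) For every $w\in[0,1]$ there is $\lambda$ with $F_\lambda\ge(1-\varepsilon_j)\big((1-w)U_j+wU_{j+1}\big)$.*

**Proof.** Bound the normalizing constant from below by the contribution of $B_j$. On $B_i$, the density of $F_{\lambda_j}$ with respect to $U_i$ is then at most

$$\exp\{3j^2(i+2^{-i}-j)-i^3+j^3\}=\exp\{-(i-j)^2(i+2j)+3j^22^{-i}\}.$$

For $i=j$ this tends to 1. For $j\ge10$ and $i\ne j$ we have $3j2^{-i}\le(i-j)^2$, as one sees by separating the cases $i\le j/2$ and $i>j/2$. This proves (a).

By (a) and stochastic monotonicity, $F_\lambda(B_j\cup B_{j+1})\to1$ uniformly for $\lambda\in[\lambda_j,\lambda_{j+1}]$. For these $\lambda$ and for $i=j,j+1$, the conditional law on $B_i$ is at least $\exp(-\lambda_{j+1}2^{-j})U_i$.

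Also by (a), the continuous function $\lambda\mapsto F_\lambda(B_{j+1}\mid B_j\cup B_{j+1})$ takes on this interval all values in $[\eta_j,1-\eta_j]$, for some $\eta_j\to0$. Choosing $\lambda$ where it equals $\eta_j+(1-2\eta_j)w$ proves (b). □

Put $s_j=t(F_0(j+3/4))$. Then $T\le s_j$ on $B_j$ and $T\ge s_j$ on $B_{j+1}$.

**Proof of (i).** Suppose that $K<2^{p-1}$. The functions $R_j(u)=\int|T-u|^p\,dU_j$ are finite and convex, and tend to infinity with $|u|$. Let $c_j$ minimize $R_j$, with minimum $d_j$. Let $u_j$ minimize $\max(R_j,R_{j+1})$, with minimum $K_j$.

By the minimax theorem, $K_j=\min_u\{(1-w)R_j(u)+wR_{j+1}(u)\}$ for some $w\in[0,1]$. Lemma 4(b) therefore gives $\limsup K_j\le K$. On one of the sets $B_j$ and $B_{j+1}$ we have $|T-u_j|\ge|s_j-u_j|$, so

$$|s_j-u_j|^p\le K_j.\tag{13}$$

Minkowski's inequality under $U_j$ shows that $|u_j-u_{j-1}|$ and $|u_j-c_j|$ are bounded. Hence $R_i(c_j)\le C(1+|i-j|)^p$ for a constant $C$. By Lemma 4(a),

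$$1\le E_{\lambda_j}|T-c_j|^p\le(1+\varepsilon_j)d_j+o(1),$$

so $\liminf d_j\ge1$.

Now fix a large $j$, take expectations under $U_j$, and put $X=T-c_j$. The first order condition for $c_j$ is $EX_+^{p-1}=EX_-^{p-1}$. Call this positive number $M$. Since $s_{j-1}\le T\le s_j$,

$$d_j\le M(s_j-s_{j-1}).\tag{14}$$

Put $Z=(T-u_{j-1})I(X>0)+(u_j-T)I(X<0)$. Then $E|Z|^p\le K_{j-1}+K_j$, and Hölder's inequality gives

$$d_j+M(u_j-u_{j-1})=E\big[Z|X|^{p-1}\big]\le d_j\Big(\frac{K_{j-1}+K_j}{d_j}\Big)^{1/p}.\tag{15}$$

Since $2K<2^p$, there is $\theta\in(0,1)$ such that the right side of (15) is at most $(1+\theta)d_j$ for all large $j$. By (14), $u_j-u_{j-1}\le\theta(s_j-s_{j-1})$. Consequently

$$(s_j-u_j)-(s_{j-1}-u_{j-1})\ge(1-\theta)(s_j-s_{j-1})\ge(1-\theta)\,d_j^{1/p}.$$

Thus $s_j-u_j\to\infty$, contradicting (13). □

**Proof of (ii).** Suppose that $t$ is an exact stabilizer, and now put $R_j(u)=\int\rho(T-u)\,dU_j$. Since $\rho$ is bounded, Lemma 4(b) gives $\inf R_j\to b$ and $\inf(R_j+R_{j+1})\to2b$. Hence there are $u_j$ with $R_j(u_j)\to b$ and $R_{j+1}(u_j)\to b$.

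Suppose that, along some sequence of indices, $R_j(v_j)\to b$ and $T-v_j$ does not change sign on $B_j$. We claim that along this sequence

$$\liminf U_j(|T-v_j|<\epsilon)\ge1-b\qquad\text{for all }\epsilon>0.\tag{16}$$

The derivatives $R_j'$ are uniformly equicontinuous and $R_j(v_j)-\inf R_j\to0$, so $R_j'(v_j)\to0$. As $T-v_j$ does not change sign, this implies $U_j(\epsilon'\le|T-v_j|\le k-\epsilon')\to0$ for every $0<\epsilon'<\min(\epsilon,k/2)$. Therefore

$$1-R_j(v_j)\le U_j(|T-v_j|<\epsilon)+1-\rho(k-\epsilon')+o(1).$$

Letting $j\to\infty$ and then $\epsilon'\to0$ proves (16).

On one of the sets $B_j$ and $B_{j+1}$, the variable $T-u_j$ does not change sign and has absolute value at least $|s_j-u_j|$. By (16), $s_j-u_j\to0$. We may therefore apply (16) with $v_j=s_j$ and with $v_j=s_{j-1}$. Since $1-b>1/2$, the two events intersect for large $j$, so $s_j-s_{j-1}\to0$. But then $R_j(s_j)\to0$, which contradicts $\inf R_j\to b>0$. □

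### A.4. Proof of Theorem 3

By R2, $\rho$ is Lipschitz. Hence $R$ is finite, Lipschitz in $u$ uniformly in $\lambda$, and analytic in $\lambda$. Its minimum in $u$ is attained because $b<\sup\rho$. Since $b>0$, $T$ is not a.s. constant.

**Proof of (i).** For $u_1<u_2$, put $h=\rho(T-u_1)-\rho(T-u_2)$ and $\Delta(\lambda)=E_\lambda h$. The sign of $h$ is that of $T-(u_1+u_2)/2$. If $\Delta(\lambda)=0$, then $h$ takes both signs. There is then $y_0$ such that $h\cdot(y-y_0)$ is non-negative and not a.s. zero. Thus

$$\Delta(\lambda)=0\quad\Longrightarrow\quad\Delta'(\lambda)=E_\lambda[h\cdot(y-y_0)]>0.\tag{17}$$

Suppose that $u_1$ and $u_2$ both minimize $R(\lambda,\cdot)$. Because $t$ is exact, $R(\cdot,u_i)\ge b$ on $\Lambda$, with equality at $\lambda$. So $\Delta(\lambda)=\Delta'(\lambda)=0$, contradicting (17). This proves uniqueness.

By (17), $\Delta$ can change sign only from negative to positive, so $m$ is non-decreasing. Its one-sided limits at $\lambda$ minimize $R(\lambda,\cdot)$, so $m$ is continuous.

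We also have

$$m(\lambda)\text{ belongs to the support of }T.\tag{18}$$

Otherwise $R(\lambda,\cdot)$ would be concave near $m(\lambda)$, and could not have a unique minimum there.

Suppose that $m=u$ on a non-degenerate interval. Then $E_\lambda[\rho(T-u)-b]=0$ on that interval. As $T$ is a function of $y$, uniqueness of Laplace transforms gives $\rho(T-u)=b$ a.s., contradicting (18). Hence $m$ is strictly increasing.

Next let $\lambda\uparrow\sup\Lambda$. We claim that $f_\lambda\to0$ uniformly on $(0,a]$ for each $a<1$. If $\sup\Lambda<\infty$, this holds because $\kappa(\lambda)\to\infty$, by regularity and Fatou's lemma. If $\sup\Lambda=\infty$, take $a<a'<1$. Then $q(a')>q(a)$, and for $z\le a$ and $\lambda>0$,

$$f_\lambda(z)\le\frac{e^{-\lambda(q(a')-q(a))}}{1-a'}\to0.$$

If $t(1-)$ were finite, the claim would give $R(\lambda,t(1-))\to0$, which is impossible. So $t(1-)=\infty$, and $T\to\infty$ in probability. Since $R(\lambda,m(\lambda))=b<\sup\rho$, it follows that $m(\lambda)\to\infty$. The lower end of $\Lambda$ is treated in the same way. □

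**Proof of (ii).** By (i) and (18), the support of $T$ is $\mathbb R$. Hence $t$ is continuous and onto. It remains to show that $T$ has no atoms.

Fix $u$ and put $\eta_h=m^{-1}(u+h)$. Then $R(\eta_h,u+h)-R(\eta_h,u)\le0$. Divide by $|h|$ and let $h\to0$ from each side. The difference quotients of $\rho$ are bounded and $f_{\eta_h}\to f_{\eta_0}$ in $L^1$, so

$$\rho'(0+)\,P_{\eta_0}(T=u)\mp E_{\eta_0}\big[\rho'(T-u)\,I(T\ne u)\big]\le0.$$

Adding the two inequalities gives $P_{\eta_0}(T=u)=0$. □

**Proof of (iii).** Since $m$ is onto, Lemma 2 applies. Then (6) bounds the variance in terms of $r$ and $\delta$.

Now let $\rho(u)=|u|$ and $b=1$. We have $\operatorname{var}_\lambda(T)\ge(E_\lambda|T-E_\lambda T|)^2\ge1$. For the upper bound, take $w\ge m(\lambda)$, so that $\eta=m^{-1}(w)\ge\lambda$. The function

$$h=2(T-w)_+-(T-w+1)_+$$

satisfies $h\le|T-w|-1$, and hence $E_\eta h\le0$. Moreover, $h$ is non-positive for $z\le a=t^{-1}(w+1)$ and non-negative for $z\ge a$. The monotone likelihood ratio gives

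$$E_\lambda h\le\frac{f_\lambda(a)}{f_\eta(a)}\,E_\eta h\le0.$$

The same argument applies to the lower tail. Thus the convex function $\Psi(x)=E_\lambda(|T-m(\lambda)|-x)_+$ satisfies $\Psi(0)=1$ and $\Psi(x+1)\le\Psi(x)/2$ for $x\ge0$. Therefore

$$\operatorname{var}_\lambda(T)\le E_\lambda(T-m(\lambda))^2=2\int_0^\infty\Psi(x)\,dx\le\sum_{j\ge0}\big(\Psi(j)+\Psi(j+1)\big)\le3.\qquad\square$$

### A.5. Proof of Theorem 4

The function $L_H$ is continuous, and non-increasing in $s$. For $s>0$, the set $\{\boldsymbol\beta:\sigma(H,\boldsymbol\beta)\le s\}$ therefore equals the closed set $\{\boldsymbol\beta:L_H(\boldsymbol\beta,s)\le b\}$.

Let $C$ be a closed ball centered at $\boldsymbol\beta_0$. The MT-minimizers at $H$ exist and lie in $C$ if

$$L_H(\boldsymbol\beta_0,1)<\inf_{\boldsymbol\beta\notin C}L_H(\boldsymbol\beta,1).\tag{19}$$

The S-minimizers exist and lie in $C$ if, for some $s>0$,

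$$L_H(\boldsymbol\beta_0,s)<b<\inf_{\boldsymbol\beta\notin C}L_H(\boldsymbol\beta,s).\tag{20}$$

By the condition on $\mathbf x$ and compactness of the unit sphere, $|\boldsymbol\beta'\mathbf x|\to\infty$ in probability as $\|\boldsymbol\beta\|\to\infty$. By Theorem 3(i), $|e(\boldsymbol\beta)|\to\infty$ in probability too. Hence

$$\lim_{\|\boldsymbol\beta\|\to\infty}L_{H_0}(\boldsymbol\beta,s)=1\qquad\text{for all }s>0.\tag{21}$$

*Consistency.* Conditioning on $\mathbf x$ and using Theorem 3(i), we get $L_{H_0}(\boldsymbol\beta,1)\ge b$, with equality exactly at $\boldsymbol\beta_0$. By continuity and (21), the number $b_C=\inf_{\boldsymbol\beta\notin C}L_{H_0}(\boldsymbol\beta,1)$ exceeds $b$ for every ball $C$ of positive radius. This is (19) at $H_0$.

Take $1<s<b_C/b$. Strict monotonicity of $\rho$ gives $L_{H_0}(\boldsymbol\beta_0,s)<b$. Concavity gives $L_{H_0}(\boldsymbol\beta,s)\ge b_C/s>b$ outside $C$. So (20) also holds at $H_0$. Since $C$ is arbitrary, both functionals are Fisher consistent.

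The functions $e(\boldsymbol\beta)$ form a VC-subgraph class, because they arise from a finite-dimensional linear space by a monotone map and the addition of a fixed function. Also, $\rho(\cdot/s)$ is the sum of two bounded monotone functions. For fixed $s$, the class $\{\rho(e(\boldsymbol\beta)/s)\}$ therefore satisfies the uniform strong law of large numbers (van der Vaart and Wellner, 1996, Sections 2.4 and 2.6). Almost surely, (19) and (20) hold at the empirical distribution for all large sample sizes. This proves strong consistency.

*Breakdown point.* For $H=(1-\varepsilon)H_0+\varepsilon H^*$ we have

$$(1-\varepsilon)L_{H_0}\le L_H\le(1-\varepsilon)L_{H_0}+\varepsilon.$$

If $\varepsilon<(1-b)/(2-b)$, then $(1-\varepsilon)b+\varepsilon<1-\varepsilon$. By (21), condition (19) holds for a ball that does not depend on $H^*$.

If $\varepsilon<\min(b,1-b)$, choose $s$ so large that $L_{H_0}(\boldsymbol\beta_0,s)+\varepsilon<b$. Since $1-\varepsilon>b$, (21) shows that (20) holds for a ball that does not depend on $H^*$. □
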